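# Sharp Conditions and Limit Laws for Wavelet Based Maximum Likelihood Estimation of $1/f$ Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies maximum likelihood estimation of a Gaussian $1/f^\gamma$ process in Gaussian white noise. The amplitude and noise variance are unrestricted, and $\gamma$ ranges over a compact interval around $1/2$. The true parameters may vary with the record length $N$, provided the noise does not become negligible. A necessary and sufficient condition for asymptotic efficiency is proved, both for Wornell's wavelet model and for the exact likelihood of sampled mixed fractional Brownian motion with $1/2<H<1$.

For fixed parameters in the wavelet model, the estimate is strongly consistent and efficient when $\gamma\le1/2$. When $\gamma>1/2$ it tends in probability to $1/2$, and $\operatorname{sign}(\hat\gamma-\frac12)\log|\hat\gamma-\frac12|^{-1}/\log\log N$ is asymptotically uniform on $[-1,1]$. This corrects and extends a theorem of Ninness. For any fixed exponent, a penalised estimate is efficient as soon as the information in the signal diverges, and this condition cannot be weakened.

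## 1 Introduction

Wornell and Oppenheim [25] proposed a fast method for estimating a $1/f^\gamma$ process observed in white noise. It treats the wavelet coefficients as independent and maximises their likelihood. Ninness [21] analysed this maximum likelihood (ML) scheme as finer scales are added, and pointed out that it fails for large exponents. His main result states that it is strongly consistent, asymptotically Gaussian and efficient exactly when $\gamma\in(0,1)$.

That range needs correcting. The criterion derived in [21] is $2\lambda^2>1$ with $\lambda=2^{-\gamma}$, which means $\gamma<1/2$. The value $1/2$ corresponds to the known threshold $H=3/4$ for mixed fractional Brownian motion [7]. Locating it does not tell us what the estimate does at or beyond the threshold, or what happens when the signal to noise ratio changes with $N$.

These questions are answered here for Gaussian data and a correctly specified likelihood, under the assumptions (A) and (S) below.

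* Theorem 1 gives a necessary and sufficient condition for efficiency of the global ML estimate along an arbitrary sequence of true parameters. Asymptotically the estimate is either efficient or drawn to $\hat\gamma=1/2$, and one explicit event decides which.
* Theorem 2 gives the limit law in the second case, for the wavelet model and for sampled mixed fractional Brownian motion.
* Theorem 3 shows that, for a fixed exponent, a penalty removes the attraction to $1/2$ whenever the signal information diverges.

The corollaries treat the setting of [21]. They include the critical exponent and give exact variance constants.

## 2 Models for $1/f$ Processes in Noise

Fix $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<1/2<\gamma_+<\infty$, and an integer $N_0$. Three models are covered.

**(a) Wornell's model** [24], used in [21, 25]. There are $n_m=N_02^{m-1}$ coefficients at scale $m=1,\dots,M$. They are independent, with law $\mathcal N(0,\alpha2^{-\gamma m}+\sigma^2)$.

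**(b) Correlated wavelet coefficients.** A generalised Gaussian process with spectrum proportional to $|\omega|^{-\gamma}$ is added to independent white noise. The data are the coefficients against $2^{m/2}\psi(2^m\cdot-n)$, for $1\le n\le N_02^{m-1}$ and $1\le m\le M$. Here $\psi$ is a real orthonormal wavelet with
$$|\hat\psi(\omega)|\le C\min(|\omega|^a,|\omega|^{-a-1/2}),\qquad 2a>\gamma_+. \tag{1}$$

**(c) Sampled mixed fractional Brownian motion.** The data are $N$ consecutive increments of $\sigma B+\rho B_H$ over steps of length $\Delta$, divided by $\sqrt\Delta$. The Brownian motion $B$ and the fractional Brownian motion (fBm) $B_H$ are independent. Here $\gamma=2H-1$ and $\gamma_+<1$.

## 3 Earlier Estimation Results

For noisy samples of fBm, Gloter and Hoffmann [11] found the optimal rate. Szymanski and Takabatake [23] proved local asymptotic normality (LAN) and constructed an efficient one-step estimate, assuming polynomial growth of the information. Their results do not cover the mixed model.

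For mixed fBm, rate optimal moment estimates appear in [9]. Chigansky and Kleptsyna [8] proved LAN for continuous observation with $H>3/4$ and known noise level. For sampled data with known Brownian variance, LAN is treated in [3] for $H>3/4$, in [19] for $H<3/4$, and in [4] for $H=3/4$ on a growing interval. The cubed logarithm in the critical information already appears in [4]. LAN is a local property, and does not locate the global maximiser.

Castruccio [6] proves efficiency of ML under infill sampling for a broad class of spectra with power law expansions. There the leading exponent may be unknown, but the relative exponents of the later terms are fixed. In the present problem the noise is the leading term, and the exponent of the second term is unknown.

The failure mechanism found below is of the kind discovered for normal mixtures by Hartigan [13] and developed in [1, 18, 12]. The likelihood is maximised over many nearly independent directions, and one of them fits the noise. The proofs also use the Hellinger method of Ibragimov and Has'minskii [14], and a recentring of the amplitude as in Brouste and Fukasawa [2].

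## 4 Wavelet Coefficients of $1/f$ Processes

Let $r\in\mathbb R^N$ have $n_m$ coordinates at scale $m=1,\dots,M$. Let $D$ be diagonal, with entry $2^{-m}$ at scale $m$. For $\theta=(\alpha,\gamma,\sigma^2)$ consider
$$r\sim\mathcal N(0,\Sigma_\theta),\qquad \Sigma_\theta=\sigma^2I+\alpha K_\gamma,\qquad K_\gamma=D^{\gamma/2}R_\gamma D^{\gamma/2}. \tag{2}$$

**Assumption (A).** For some $\kappa\geq1$ independent of $M$:

1. $\kappa^{-1}2^m\le n_m\le\kappa2^m$.
2. On $\Gamma$, $\kappa^{-1}I\le R_\gamma\le\kappa I$, and $R_\gamma$ has three continuous derivatives of operator norm at most $\kappa$.
3. At each scale, at least $n_m/\kappa$ diagonal entries of $R_\gamma$ equal one for all $\gamma$.

**Lemma 1.** *Models (a) and (b) have the form (2) and satisfy (A). So does model (c) after an orthogonal transformation that does not depend on the parameters, with $M=\lfloor\log_2N\rfloor$ and $\alpha=\rho^2(2^{M+1}\Delta)^\gamma(2^{1-\gamma}-1)$.*

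Proof. See Appendix E. □

## 5 Wavelet Based Estimates and Their Limits

Let $\hat\theta$ be any measurable maximiser of the likelihood of (2) over
$$\Theta=\{\alpha\ge0,\ \gamma\in\Gamma,\ \sigma^2\ge0,\ \alpha+\sigma^2>0\}.$$
A maximiser exists almost surely, since profiling out the overall scale leaves a compact set. In model (a) this is the estimate of [25].

Limits are taken as $M\to\infty$, with one record for each $M$. The true value $\theta_0=(\alpha_0,\gamma_0,\sigma_0^2)$ may depend on $M$. Write $\Sigma_0=\Sigma_{\theta_0}$, and define the signal to noise ratios and the *signal information* by
$$s_m=\frac{\alpha_02^{-\gamma_0m}}{\sigma_0^2},\qquad \mathcal E=\sum_{m=1}^Mn_m\Big(\frac{s_m}{1+s_m}\Big)^2 .$$

**Assumption (S).** $\alpha_0,\sigma_0^2>0$, the exponent $\gamma_0$ stays in a compact subset of $(\gamma_-,\gamma_+)$, and $s_M=o(\sqrt N)$.

The last requirement keeps $\sigma_0^2$ many standard errors away from zero. Assumptions (A) and (S) are in force from now on.

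Let $L(\theta)$ be the log-likelihood ratio of $\theta$ against $\theta_0$. Let $\mathcal I$ be the Fisher information at the truth for $\vartheta=(\log\alpha,\gamma,\sigma^2)$. Call an estimate *efficient* if $\mathcal E\to\infty$ and
$$\big|\mathcal I^{1/2}(\hat\vartheta-\vartheta_0)-\mathcal I^{-1/2}\nabla L(\vartheta_0)\big|\to0\quad\text{in probability}. \tag{3}$$
Lemma D.4 shows that the model is LAN whenever $\mathcal E\to\infty$. An efficient estimate is therefore consistent for $\gamma$ and satisfies $\mathcal I^{1/2}(\hat\vartheta-\vartheta_0)\Rightarrow\mathcal N(0,I_3)$.

Put $\bar\sigma^2=\operatorname{tr}\Sigma_0/N$. Let $\Lambda$ be the log-likelihood ratio of the true law against the white noise law $\mathcal N(0,\bar\sigma^2I)$, and set
$$\tau^2=\operatorname{Var}\Lambda=\tfrac12\operatorname{tr}\big[(\Sigma_0/\bar\sigma^2-I)^2\big],\qquad \ell=\log\log M,\qquad p_M=\mathbf P(\Lambda>\ell).$$
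Note that $\ell=\log\log\log N+o(1)$. A variable is said to tend to zero *on an event* if its product with the indicator of that event tends to zero in probability.

**Theorem 1.** *Under (A) and (S):*

1. *On $\{\Lambda>\ell\}$, the expansion (3) holds.*
2. *On $\{\Lambda\le\ell\}$, the variables $\hat\gamma-\frac12$, $\hat\alpha/\sigma_0^2$ and $\sqrt N(\hat\sigma^2-|r|^2/N)/\sigma_0^2$ tend to zero.*
3. *The ML estimate is efficient if and only if $p_M\to1$. For fixed $\gamma_0\ne1/2$, this is also equivalent to consistency of $\hat\gamma$.*
4. *There are constants $0<c<\nu$ such that $p_M\to0$ if $\mathcal E\le\ell^c$, and $p_M\to1$ if $\mathcal E\ge\ell^\nu$. If $\gamma_0\le1/2$, then $p_M=\Phi(\tau-\sqrt{2\ell})+o(1)$, where $\Phi$ is the standard normal distribution function.*

Proof. See Appendix A. □

Thus for $\gamma_0\le1/2$, efficiency is equivalent to $\tau-\sqrt{2\log\log\log N}\to+\infty$. The next result describes how the estimate approaches $1/2$ when it fails.

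**Theorem 2.** *In model (a) or (c), suppose that (S) holds and $p_M\to0$. Then*
$$\operatorname{sign}(\hat\gamma-\tfrac12)\,\frac{\log(1/|\hat\gamma-\frac12|)}{\log\log N}\ \Rightarrow\ \mathrm{Uniform}[-1,1]. \tag{4}$$

Proof. See Appendix B. □

By Theorem 1, ML can be inconsistent even when $\mathcal E\to\infty$. This can be repaired. Define
$$t(\gamma)=\operatorname{arsinh}\big(M(\gamma-\tfrac12)\big),\qquad \phi(\gamma)=-2\log\sum_{a\in\{\gamma_-,1/2,\gamma_+\}}\frac1{1+(t(\gamma)-t(a))^2}.$$

**Theorem 3.** *Assume (A) and (S), and let $\gamma_0$ be fixed.*

1. *If $\mathcal E\to\infty$, however slowly, any maximiser over $\Theta$ of the log-likelihood minus $\phi(\gamma)$ is efficient.*
2. *Suppose two parameter sequences have the same noise variance, distinct fixed exponents, and bounded $\mathcal E$. Then no estimate of $\gamma$ is consistent under both.*

Proof. See Appendix C. □

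Now return to the setting of [21]. Let $V_{\log\alpha}$, $V_\gamma$ and $V_{\sigma^2}$ be the diagonal entries of $\mathcal I^{-1}$.

**Corollary 1.** *Assume (A). Fix $\gamma_0\in(\gamma_-,\gamma_+)$, and let $\alpha_0,\sigma_0^2$ stay bounded away from zero and infinity.*

1. *If $\gamma_0\le1/2$, then $\hat\theta-\theta_0\to0$ almost surely, $\hat\theta$ is efficient, and $\mathbf E(\hat\gamma-\gamma_0)^2\sim V_\gamma$.*
2. *If $\gamma_0>1/2$, then $(\hat\alpha,\hat\gamma)\to(0,1/2)$ in probability, and (4) holds in models (a) and (c). No estimate of $\gamma$ is consistent throughout this range.*

Proof. See Appendix C. □

For fixed $\theta_0$, the consistency and efficiency in part 1 carry over to any compact parameter set with $\theta_0$ in its interior, since $\hat\theta$ eventually lies in that set. The limits in part 2 use the freedom to take $\alpha$ near zero.

For mixed fBm sampled on a fixed interval, the corollary says that the exact ML estimate satisfies
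$$\hat H\to\min(H,3/4)\quad\text{in probability}.$$
If instead the sampling step is fixed, then $s_M$ is constant and $\mathcal E\asymp N$, so ML is efficient. The same holds in model (a) with $s_M$ fixed, for every exponent in $(\gamma_-,\gamma_+)$.

**Corollary 2.** *In model (a), fix $\theta_0$. For $\gamma_0<1/2$, put $\beta=2^{\gamma_0-1/2}$ and $\chi=(\sqrt2\beta-1)/(\sqrt2-\beta)$. Then*
$$V_\gamma\sim\frac{4(1-\beta^2)^3}{(\log2)^2\beta^2\chi^2\,Ns_M^2}\asymp N^{-(1-2\gamma_0)},\qquad V_{\log\alpha}\sim V_\gamma\log^2N,\qquad V_{\sigma^2}\sim\frac{2\sigma_0^4}{\chi^4N}.$$
*For $\gamma_0=1/2$,*
$$V_\gamma\sim\frac{48\sigma_0^4}{(\log2)^2N_0\alpha_0^2M^3},\qquad V_{\log\alpha}\sim\frac{16\sigma_0^4}{N_0\alpha_0^2M},\qquad V_{\sigma^2}\sim\frac{2\sigma_0^4}N .$$

Proof. See Appendix E. □

These expressions replace the rates in [21, Corollary 3].

## 6 Conclusion

Under (A) and (S), the ML estimate is efficient when the true law beats white noise by more than $\log\log\log N$ in log-likelihood. Otherwise it moves to the critical exponent $1/2$. For fixed exponents, a penalty depending only on $\gamma$ restores efficiency whenever $\mathcal E\to\infty$.

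The threshold grows extremely slowly, and no claim is made about the accuracy of (4) at practical record lengths. In models (b) and (c) the results concern the full likelihood rather than its diagonal approximation. The law (4) has not been proved for model (b).

## Appendix A Proof of the Efficiency Criterion

The following notation is used in all appendices. The lemmata of Appendix D do not depend on the theorems.

Rescale so that $\sigma_0^2=1$, and take $M$ large. Positive constants $c,C$ do not depend on $M$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}AB$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Write $r=\Sigma_0^{1/2}\xi$ with $\xi$ standard Gaussian, and put $T=\log M=e^\ell$.

Let $\iota=I/\sqrt N$ and $e_\gamma=K_\gamma/\|K_\gamma\|_F$. Then
$$\Sigma_\theta=I+x\iota+ye_\gamma,\qquad x=\sqrt N(\sigma^2-1),\quad y=\alpha\|K_\gamma\|_F .$$
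Define
$$h(\theta)=-\log\mathbf Ee^{L(\theta)/2},\qquad F(\theta)=\|\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}-I\|_F,$$
$$b(\theta)=2+\|\Sigma_\theta-I\|_F+\|\Sigma_\theta^{-1}\|,\qquad b_0=b(\theta_0),$$
$$X=\langle\iota,rr^T-I\rangle,\qquad Z(\gamma)=\langle e_\gamma,\xi\xi^T-I\rangle/\sqrt2 .$$
With $\bar\theta=(0,\gamma,\bar\sigma^2)$ we have $\Lambda=-L(\bar\theta)$.

Sets of exponents are identified with their images under $t$, and lengths are measured in $t$. Note that $t(\gamma_\pm)=\pm T+O(1)$ and
$$d(\gamma):=t'(\gamma)=\big(M^{-2}+(\gamma-\tfrac12)^2\big)^{-1/2}=M/\cosh t .$$
Let $W$ be the union of the integer intervals $[j,j+1]\subset t(\Gamma)$ at distance more than $\ell$ from each of $t(\gamma_-)$, $t(\gamma_0)$ and $t(\gamma_+)$. On $W$ we have $d\ge cT$, so $|\gamma-\frac12|\le C/T$. Let $G$ be the closure of $\Gamma\setminus W$. It has length $O(\ell)$, and its components have length at least one.

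**Proof of Theorem 1.** Take $\eta$ from Lemma D.4 and set $\nu=2/\eta$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\mathcal E\ge\ell^\nu$.* Since $L(\hat\theta)\ge0$, Lemma D.3 on $\Gamma$ gives
$$h(\hat\theta)\le2\ell+C\log(2+\mathcal E)+O_P(1). \tag{A.1}$$
As $\mathcal E^\eta\ge\ell^2$, this is at most $\mathcal E^\eta$ with probability tending to one. Lemma D.4(4) gives efficiency. Lemma D.4(3) gives $h(\bar\theta)>\mathcal E^\eta$, so
$$\mathbf P(\Lambda\le\ell)\le e^{\ell/2-h(\bar\theta)}\to0 .$$

*Case 2: $\mathcal E\le\ell^\nu$.* By (A.1) and Lemmata D.1 and D.2, there is $\nu'$ such that $b_0\le\ell^{\nu'-1}$ and, with probability tending to one, $|\hat x|,\hat y\le\ell^{\nu'}$. Put
$$\mathcal T=\{\gamma\in W,\ |x|\le\ell^{\nu'},\ 0\le y\le\ell^{\nu'}\}.$$
The quadratic in Lemma D.5 is maximised at $x=X$, $y=\sqrt2Z(\gamma)_+$. Lemma D.7, and Lemma D.3 on $G$, therefore give
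$$\sup_{\mathcal T}L=\ell-\Lambda+o_P(\sqrt\ell),\qquad 0\le\sup_{\gamma\in G}L\le\sup_{\gamma\in G}(L+h)=O_P(\log\ell). \tag{A.2}$$

We next show that $\Lambda$ is rarely close to $\ell$. Since $1\le\bar\sigma^2\le1+b_0/\sqrt N$, the eigenvalues $a_i$ of $\Sigma_0/\bar\sigma^2-I$ are at least $-o(1)$. Hence
$$\mathbf E\Lambda=\tfrac12\sum_i\big(a_i-\log(1+a_i)\big)\le(\tfrac12+o(1))\tau^2 .$$
If $\tau^2\le\ell$, then $\ell-\mathbf E\Lambda\ge\ell/3$, and $p_M\to0$ by Chebyshev's inequality. Because $\tau\le b_0\le(2+\mathcal E)^C$, this happens whenever $\mathcal E\le\ell^c$ with $c$ small. Whether or not $\tau^2\le\ell$, we have $\|\Lambda-\ell\|_2\ge\sqrt\ell$. So (D.1) gives
$$\mathbf P(|\Lambda-\ell|\le\varepsilon\sqrt\ell)\le C\sqrt\varepsilon\qquad(\varepsilon>0).$$

Combined with (A.2), this shows that the following hold outside an event of vanishing probability.

* If $\Lambda\le\ell$, then $\sup_{\mathcal T}L>\sup_GL$, so $\hat\theta\in\mathcal T$.
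* If $\Lambda>\ell$, then $\sup_{\mathcal T}L<0$, so $\hat\gamma\in G$.

In the first situation $|\hat\gamma-\frac12|\le C/T$, and $\hat\alpha\le C\ell^{\nu'}T^{-1/2}$ by Lemma D.1. Lemma D.5 gives $\hat x=X+o_P(1)$ and
$$Z(\hat\gamma)_+^2=(\max\nolimits_WZ)^2+o_P(1). \tag{A.3}$$
This proves part 2. In the second situation $h(\hat\theta)=O_P(\log\ell)$. We may assume $\mathcal E\ge\ell^c$, since otherwise $p_M\to0$. Lemma D.4(4) then proves part 1.

*Part 3.* If $p_M\to1$, then $\mathcal E>\ell^c$ eventually, and part 1 gives efficiency. Otherwise, along a subsequence, Case 2 applies and $\hat\gamma\in W$ with probability bounded away from zero. By Lemma D.4(2), efficiency would force $t(\hat\gamma)-t(\gamma_0)\to0$, which contradicts the definition of $W$. For fixed $\gamma_0\ne1/2$, consistency fails as well.

*Part 4.* Only the formula for $\gamma_0\le1/2$ remains. Here $\bar\sigma^2\le C(1+s_M)$ and $\Sigma_0\ge c(1+s_M)I$. So $\tau^2\ge cF(\bar\theta)^2\ge c\mathcal E$ by Lemma D.4(1), and in Case 1 both sides tend to one.

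In Case 2, both sides tend to zero if $\tau^2\le\ell$, so assume $\ell\le\tau^2\le\ell^C$. The matrix $A=\Sigma_0/\bar\sigma^2-I$ is a combination of $\iota$ and $e_{\gamma_0}$, and $\|K_{\gamma_0}\|_F^2\ge cM$. Lemma D.1(4) gives $\|A\|\le CM^{-1/2}\tau$. Thus $\Lambda$ is asymptotically normal with mean $\tau^2/2+o(1)$, and
$$p_M=\Phi\Big((\tau-\sqrt{2\ell})\,\frac{\tau+\sqrt{2\ell}}{2\tau}\Big)+o(1).$$
The fraction is at least $1/2$, and tends to one when $\tau-\sqrt{2\ell}$ stays bounded. The formula follows. □

## Appendix B Proof of the Limit Law

Since $p_M\to0$, Case 2 applies and (A.3) holds.

Fix a partition $-1=a_0<\dots<a_q=1$ that includes $0$. Let $J_i$ be the $t$-interval $[a_{i-1}T+\sqrt T,\ a_iT-\sqrt T]$. The symmetric difference of $W$ and $\bigcup J_i$ is covered by $O(\sqrt T)$ unit intervals on which $d\ge cT$. By Lemma D.7, on that set
$$Z\le\tfrac34\sqrt{2\ell}+o_P(1). \tag{B.1}$$

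*Covariances.* Let $\gamma,\gamma'$ lie in the same $J_i$. Put $\delta=|\gamma-\frac12|$, $\delta'=|\gamma'-\frac12|$ and $\varepsilon=\gamma+\gamma'-1$. Then $|\varepsilon|=\delta+\delta'$ and $T/M\le|\varepsilon|\le1/T$. In model (a),
$$\langle K_\gamma,K_{\gamma'}\rangle=\frac{N_0}2\sum_{m=1}^M2^{-\varepsilon m}=\frac{N_0\max(1,2^{-\varepsilon M})}{2|\varepsilon|\log2}\,(1+O(1/T)).$$

In model (c), $K_\gamma$ is a multiple of the covariance matrix of fractional Gaussian noise, written in a fixed orthonormal basis. The autocorrelation at lag $j\ge1$ is $c_\gamma j^{\gamma-1}(1+O(1/j))$, with $c_\gamma=\gamma(1+\gamma)/2$. The inner product of two such correlation matrices is
$$2Nc_\gamma c_{\gamma'}\Big(\frac{N^\varepsilon-1}\varepsilon+O(1+N^\varepsilon)\Big)=\frac{2Nc_\gamma c_{\gamma'}\max(1,N^\varepsilon)}{|\varepsilon|}\,(1+O(1/T)).$$

In both models the numerator has the form $g(\gamma)g(\gamma')$. Normalising gives
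$$\langle e_\gamma,e_{\gamma'}\rangle=\frac{2\sqrt{\delta\delta'}}{\delta+\delta'}+O(1/T)=\operatorname{sech}\frac{t-t'}2+O(1/T).$$
Between different $J_i$ the inner product is $O(1/T)$, by Lemma D.1(2).

*Comparison.* Let $Y_1,\dots,Y_q$ be independent copies of
$$Y(t)=\sqrt{2e^t}\int_0^\infty\exp(-e^tv)\,dB(v).$$
This smooth stationary process has covariance $\operatorname{sech}(t/2)$, and is familiar from random polynomials [10].

Replacing an interval by a grid of mesh $T^{-2}$ changes the maximum of a function $f$ by at most $T^{-1}(\int f'^2)^{1/2}$. This is $O_P(T^{-1/2})$ for $Y_i$, and also for $Z$ by Lemma D.1(3). Applying Lemma D.6 on the grids shows that
$$\big(\sqrt{2\ell}\,(\max\nolimits_{J_i}Z-\sqrt{2\ell})\big)_{i\le q} \tag{B.2}$$
has the same weak limits as the corresponding vector for the $Y_i$.

*Extremes.* We use [17, Theorem 8.2.7]. Suppose a stationary standard Gaussian process has covariance $1-\lambda_2t^2/2+o(t^2)$ at zero and $o(1/\log t)$ at infinity. Then $\sqrt{2\log S}\,(\max_{[0,S]}Y-\sqrt{2\log S})$ converges in law to a standard Gumbel variable plus $\log(\sqrt{\lambda_2}/2\pi)$.

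So, up to a common shift, (B.2) converges to $(g_i+\log(a_i-a_{i-1}))_{i\le q}$, with independent standard Gumbel variables $g_i$. The limit has no ties, and coordinate $i$ is the largest with probability $(a_i-a_{i-1})/2$.

Coordinate $i$ of (B.2) differs from $\frac12(\max_{J_i}Z)^2-\ell$ by $o_P(1)$. Hence (A.3) and (B.1) give $\mathbf P(t(\hat\gamma)\in J_i)\to(a_i-a_{i-1})/2$. Thus $t(\hat\gamma)/T$ is asymptotically uniform on $[-1,1]$. On the $J_i$ we have $\log(1/\delta)=T-|t|+O(1)$, and $T\sim\log\log N$. This gives (4). □

## Appendix C Penalisation and Mean Square Convergence

**Proof of Theorem 3.** The penalty satisfies $|\partial_t\phi|\le2$ and $\int e^{-\phi/2}dt\le3\pi$. For fixed $\gamma_0$, the point $t(\gamma_0)$ stays within bounded distance of one of $t(\gamma_-)$, $0$, $t(\gamma_+)$. So $\phi(\gamma_0)=O(1)$. By Lemma D.3, a maximiser $\tilde\theta$ of $L-\phi$ satisfies
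$$h(\tilde\theta)\le\sup_\Theta(L+h-\phi)+\phi(\gamma_0)\le C\log(2+\mathcal E)+O_P(1).$$
Lemma D.4(4) proves part 1.

For part 2, call the sequences $\theta_0$ and $\theta'$. Lemma D.2, applied to each, shows that $b_0$ and $b(\theta')$ are bounded. By (D.5), $h(\theta')$ is bounded. The total variation distance between the two laws therefore stays bounded away from one. An estimate consistent under both would force it to tend to one. □

**Proof of Corollary 1.** The order of $\mathcal E$ is $2^{(1-2\gamma_0)M}$, $M$ or $1$, according as $\gamma_0$ is below, at or above $1/2$. The efficiency claim and part 2 follow from Theorems 1–3.

Let $\gamma_0\le1/2$, so that $\mathcal E\ge cM$. Use the coordinates $u$ of Lemma D.4, and consider the event
$$\Omega_M=\{h(\hat\theta)\le\mathcal E^\eta\}\cap\{\sup\nolimits_U\|\nabla^2L+\mathcal I\|\le\mathcal E^{0.9}\}.$$
Lemmata D.3 and D.4 and Markov's inequality give $\mathbf P(\Omega_M^c)\le C_p\mathcal E^{-p}$ for every $p$. On $\Omega_M$ we have $|\hat u|\le C\mathcal E^{-0.4}$. Also $\log(\hat\alpha/\alpha_0)=\hat u_2+\hat u_3m_0/d_0$, with $m_0\le C\log\mathcal E$. The Borel–Cantelli lemma gives almost sure convergence.

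On $\Omega_M$, Taylor's formula gives $0\le L(\hat u)\le\hat u^T\nabla L(0)-c\mathcal E|\hat u|^2$. So $\sqrt{\mathcal E}|\hat u|1_{\Omega_M}$ is bounded in $L^4$. Off $\Omega_M$ the error $\hat\gamma-\gamma_0$ is bounded, while $V_\gamma\asymp(\mathcal Ed_0^2)^{-1}\ge c\mathcal E^{-3}$. Therefore $(\hat\gamma-\gamma_0)/\sqrt{V_\gamma}$ is bounded in $L^4$. It is asymptotically standard normal, so its second moment tends to one. □

## Appendix D Lemmata for the Convergence Proofs

We use the following standard facts. For symmetric $A$, the form $\xi^TA\xi$ has variance $2\|A\|_F^2$, and is asymptotically normal if $\|A\|/\|A\|_F\to0$. For a nonzero polynomial $Q$ of degree at most two in $\xi$, hypercontractivity [15] and the Carbery–Wright inequality [5] give
$$\|Q\|_p\le(p-1)\|Q\|_2\quad(p\ge2),\qquad \mathbf P(|Q|\le\varepsilon\|Q\|_2)\le C\sqrt\varepsilon. \tag{D.1}$$

Let $U\subset\mathbb R^3$ be a box with sides at least $\zeta$, and let $p\ge4$. Sobolev's inequality, applied to a tiling of $U$, gives
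$$\sup_U|f|^p\le C_p\zeta^{-3}\int_U(|f|^p+\zeta^p|\nabla f|^p). \tag{D.2}$$
Consequently, if polynomials $Q(u)$ as above satisfy $\|Q(u)\|_2+\zeta\|\nabla Q(u)\|_2\le\varepsilon$ on $U$, then
$$\|\sup\nolimits_U|Q|\|_p\le C_p\,\varepsilon\,(\zeta^{-3}|U|)^{1/p}. \tag{D.3}$$
For diagonal $A$ and $B$, Hölder's inequality for Schatten norms gives
$$\|ARB\|_F\le\|R\|(\operatorname{tr}A^4\operatorname{tr}B^4)^{1/4}. \tag{D.4}$$

**Lemma D.1.** *Uniformly on $\Gamma$:*

1. *$\|K_\gamma\|_F^2\asymp\sum_m2^{m(1-2\gamma)}\ge cd(\gamma)$, and $\|e_\gamma\|\le Cd(\gamma)^{-1/2}$.*
2. *$0\le\langle e_\gamma,e_{\gamma'}\rangle\le Ce^{-|t(\gamma)-t(\gamma')|/2}$, and $0\le\langle e_\gamma,\iota\rangle\le Cd(\gamma)^{-1/2}$.*
3. *$\|\partial_te_\gamma\|_F\le C$.*
4. *$\|x\iota+ye_\gamma\|_F\ge c(|x|+|y|)$ for all real $x,y$.*

Proof. Part 1 follows from $\kappa^{-1}D^\gamma\le K_\gamma\le\kappa D^\gamma$ by summing a geometric series.

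Let $\pi_m(\gamma)$ be probabilities on $\{1,\dots,M\}$ proportional to $2^{m(1-2\gamma)}$. Let $m_\gamma=M$ if $\gamma<1/2$, and $m_\gamma=1$ otherwise. Then
$$\pi_m(\gamma)\le Cd^{-1}e^{-c|m-m_\gamma|/d},\qquad d=d(\gamma).$$
Use primes for quantities belonging to $\gamma'$, and suppose $|t|\le|t'|$. Then
$$\langle e_\gamma,e_{\gamma'}\rangle\le C\sum_m\sqrt{\pi_m\pi_m'}\le C\sqrt{d'/d}\le Ce^{-(|t'|-|t|)/2}.$$
If $tt'<0$, then $|m-m_\gamma|/d+|m-m_{\gamma'}|/d'\ge(M-1)/d$. The bound then gains a factor $e^{-c\cosh t}\le Ce^{-|t|}$. The same sum with $\gamma'=0$ handles $\iota$. This proves part 2.

Replacing $D$ by $2^{m_\gamma}D$ does not change $e_\gamma$. Differentiate with this factor held fixed, and use (D.4):
$$\|\partial_\gamma e_\gamma\|_F\le C\Big(\sum_m\pi_m(1+|m-m_\gamma|)^4\Big)^{1/4}\le Cd .$$
This is part 3.

For part 4, keep only the diagonal entries named in (A)(3). At scale $m$ they equal $x/\sqrt N+y2^{-\gamma m}/\|K_\gamma\|_F$. Subtracting consecutive scales gives
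$$\|x\iota+ye_\gamma\|_F^2\ge cy^2\sum_{m<M}2^{m(1-2\gamma)}/\|K_\gamma\|_F^2\ge cy^2 .$$
The triangle inequality then bounds $|x|$. □

Let $\Xi_\theta=\sigma^2I+\alpha D^\gamma$, with entries $v_m(\theta)$, so that $\kappa^{-1}\Xi_\theta\le\Sigma_\theta\le\kappa\Xi_\theta$. Put $v_m=v_m(\theta_0)=1+s_m$, $w_m=s_m/v_m$ and $q_m=n_mw_m^2$. Let $k$ be the last scale with $s_k\ge1$, and let $k=1$ if there is none. Then $2^k\le C(1+\mathcal E)$.

**Lemma D.2.** *We have $b_0\le(2+\mathcal E)^C$. On $\Theta$,*
$$F\le(2+h)^Ce^{Ch/N},\qquad b\le b_0^C(2+h)^Ce^{Ch/N}.$$

Proof. First, $\|\Sigma_0-I\|_F\le Cv_1\sqrt{\mathcal E}$ and $s_1\le2^{\gamma_+k}s_k$. If $k<M$ then $s_k\le2^{\gamma_+}$. If $k=M$ then $s_k\le\sqrt N\le C\sqrt{\mathcal E}$. This bounds $b_0$.

Let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}$. Gaussian integration gives
$$h=\tfrac12\sum_i\log\cosh(\tfrac12\log\mu_i). \tag{D.5}$$
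By the minimax principle, the ordered $\log\mu_i$ differ by at most $2\log\kappa$ from the ordered numbers $a_m=\log(v_m(\theta)/v_m)$, each repeated $n_m$ times. Moreover $|a_{m+1}-a_m|\le\gamma_+$.

Let $a=\max|a_m|$ be attained at $m$, and put $j=\min(M,m+\lfloor a/(2\gamma_+)\rfloor)$. Then $|a_j|\ge a/2$, so $h\ge cn_ja$ once $a\ge C$. Either $n_j\ge cN$ or $n_j\ge ce^{ca}$. In both cases
$$\max_i|\log\mu_i|\le C\big(\log(2+h)+h/N\big).$$
The remaining claims follow from $F^2\le C\max(1,\mu_{\max}^2)h$ and $b\le b_0+b_0F+1/\mu_{\min}$. □

**Lemma D.3.** *Let $J\subset\Gamma$ be a finite union of disjoint closed intervals of length at least one. Let $\phi$ be any $C^1$ function with $|\partial_t\phi|\le2$. Then*
$$\mathbf E\sup_{\theta:\gamma\in J}e^{(L+h-\phi)/2}\le(2+\mathcal E)^C\int_Je^{-\phi/2}\,dt .$$

Proof. Use the coordinates $(x,y,t)$, and write $\Sigma=\Sigma_\theta$. By Lemma D.1, $1+|x|+y\le Cb$, and every first derivative satisfies $\|\partial\Sigma\|_F\le Cb$.

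We have $e^{L/2}d\mathbf P=e^{-h}d\mathbf P_*$, where $\mathbf P_*$ is centred Gaussian with $\Sigma_*^{-1}=(\Sigma_0^{-1}+\Sigma^{-1})/2$. Thus $\|\Sigma_*\|\le2b_0$ and $\Sigma_*-\Sigma=\frac12\Sigma_*\Sigma_0^{-1}(\Sigma_0-\Sigma)$. The identities
$$\partial L=\tfrac12\langle\Sigma^{-1}\partial\Sigma\,\Sigma^{-1},rr^T-\Sigma\rangle,\qquad \partial h=-\tfrac12\mathbf E_*\partial L \tag{D.6}$$
then give $\mathbf E_*|\nabla L|^4+|\nabla h|^4\le(bb_0)^C$. For $f=e^{(L+h-\phi)/8}$, Lemma D.2 yields, when $N$ is large,
$$\mathbf E(f^4+|\nabla f|^4)\le e^{-\phi/2}e^{-h/2}(bb_0)^C\le e^{-\phi/2}\,b_0^{C'}(1+|x|+y)^{-3}.$$
Integrate over $x>-\sqrt N$, $y>0$ and $t\in J$, and apply (D.2) with $p=4$, $\zeta=1$. Boundary points of $\Theta$ are covered by continuity. □

For the local analysis put
$$d_0=\min\{M-k+1,\ \lceil1/|\gamma_0-\tfrac12|\rceil\},\qquad z_m=(m-m_0)/d_0,$$
where $m_0=M$ if $\gamma_0<1/2$, and $m_0=k$ otherwise. Define $u\in\mathbb R^3$ by
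$$\sigma^2=1+u_1v_M\sqrt{\mathcal E/N},\qquad \alpha2^{-\gamma m}=s_me^{u_2-u_3z_m}.$$
In particular $\gamma=\gamma_0+u_3/(d_0\log2)$. This is an affine change of $\vartheta$, so it leaves (3) unchanged. Set $|u|=\infty$ when $\alpha=0$. Let $U=[-\mathcal E^{-1/4},\mathcal E^{-1/4}]^3$. In the next lemma, $\mathcal I$ and all derivatives refer to $u$.

**Lemma D.4.** *Part 1 always holds, and parts 2–4 hold if $\mathcal E\to\infty$.*

1. *$F(\theta)^2\ge c\,\mathcal E\min(1,|u|^2)$ on $\Theta$.*
2. *The eigenvalues of $\mathcal I$ are of order $\mathcal E$, and $\mathcal I^{-1/2}\nabla L(0)\Rightarrow\mathcal N(0,I_3)$. The variable $\sup_U\|\nabla^2L+\mathcal I\|$ is $O(\mathcal E^{0.85})$ in every $L^p$. On $U$, $|\partial t/\partial u_3|\le C\log\mathcal E$.*
3. *For some constant $\eta\in(0,1)$, $h(\theta)\le\mathcal E^\eta$ implies $|u|\le C\mathcal E^{-0.4}$.*
4. *If $\hat\theta$ maximises $L-\phi$ over $\Theta$, with $|\partial_t\phi|\le2$, then (3) holds on $\{h(\hat\theta)\le\mathcal E^\eta\}$.*

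Proof. We have $q_m\asymp q_k2^{m-k}$ for $m\le k$, and $q_m\asymp q_k2^{(1-2\gamma_0)(m-k)}$ for $m\ge k$. Hence $q_m\le Cq_{m_0}e^{-2c_0|z_m|}$ for some $c_0>0$. Also $q_m\ge cq_{m_0}$ on
$$\mathcal B=\{m:\ \max(1,k-2)\le m<M,\ |z_m|\le2\},$$
which consists of at least $\max(2,d_0-1)$ consecutive scales. So $\mathcal E\asymp d_0q_{m_0}$, and
$$\sum_mq_me^{c_0|z_m|}\le C\mathcal E,\qquad q_m\ge c\mathcal E/d_0\ \text{ on }\mathcal B. \tag{D.7}$$

*Part 1.* Put $\epsilon_m=v_m(\theta)-v_m$. Replacing the normalising matrix $\Sigma_0$ by $\Xi_{\theta_0}$ changes $F$ by a bounded factor. Keeping the diagonal entries in (A)(3) and then subtracting consecutive scales gives
$$F^2\ge c\sum_mn_m\frac{\epsilon_m^2}{v_m^2}\ge c\sum_{m<M}n_m\frac{(\epsilon_m-\epsilon_{m+1})^2}{v_m^2}=c\sum_{m<M}q_m(e^{a-u_3z_m}-1)^2 .$$
Here $a=u_2+\log\frac{1-2^{-\gamma}}{1-2^{-\gamma_0}}=u_2+O(|u_3|)$, and the exponential is zero if $\alpha=0$.

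The points $z_m$, $m\in\mathcal B$, are equally spaced in $[-2,2]$ and span at least $1/3$. So $|a-u_3z_m|\ge c(|a|+|u_3|)$ on the quarter of them nearest the endpoint where this modulus is larger. By (D.7), $F^2\ge c\mathcal E\min(1,u_2^2+u_3^2)$.

It remains to consider small $|u_2|+|u_3|$. Then (D.7) gives
$$\sqrt{\mathcal E}|u_1|\le\sqrt N|\epsilon_M|/v_M+\sqrt Nw_M|e^{u_2-u_3z_M}-1|\le CF+C\sqrt{\mathcal E}(|u_2|+|u_3|)\le CF .$$

*Part 2.* Let $S(u)=\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}$ and $\omega_m=w_me^{c_0|z_m|/10}$. By (D.7) and $w_m\le1$,
$$\sum_mn_m\omega_m^2\le C\mathcal E,\qquad \omega_m\le(w_m^2e^{c_0|z_m|})^{0.1}\le C\mathcal E^{0.1}.$$
On $U$, each derivative of order at most three of $\Xi_{\theta_0}^{-1/2}\alpha K_\gamma\Xi_{\theta_0}^{-1/2}$ is a sum of boundedly many terms $AR_\gamma^{(i)}B$. Here $A$ and $B$ are diagonal, with entries at most $C\omega_m^{1/2}$ in modulus. The $u_1$ derivative of $S$ has operator norm at most $C\sqrt{\mathcal E/N}$. By (D.4), for $j=1,2,3$,
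$$\|\partial^jS\|_F\le C\mathcal E^{0.5},\qquad \|\partial^jS\|\le C\mathcal E^{0.1}. \tag{D.8}$$
Hence $\|S-I\|=o(1)$ on $U$, so $L$ is defined there even if $\sigma^2<0$. Also $\|S-I\|_F\le C\mathcal E^{0.25}$ and $\|\partial^j(S^{-1})\|_F\le C\mathcal E^{0.4+0.1j}$.

Now $u^T\mathcal Iu=\frac12\|\sum_iu_i\partial_iS(0)\|_F^2$. By (D.8), and by part 1 as $u\to0$, this is of order $\mathcal E|u|^2$. Every nonzero combination of the scores $\frac12\langle\partial_iS(0),\xi\xi^T-I\rangle$ therefore has a matrix whose operator to Frobenius norm ratio is $O(\mathcal E^{-0.4})$. The Cramér–Wold device gives normality.

For the Hessian,
$$2\partial_{ij}L=-\langle\partial_{ij}(S^{-1}),\xi\xi^T-I\rangle+\langle\partial_{ij}(S^{-1}),S-I\rangle+\langle\partial_i(S^{-1}),\partial_jS\rangle .$$
By (D.3) with $\zeta=\mathcal E^{-1/4}$, the supremum of the first term is $O(\mathcal E^{0.6})$ in $L^p$. The second term is $O(\mathcal E^{0.85})$. The third equals $-2\mathcal I_{ij}$ at zero and has gradient $O(\mathcal E^{1.1})$, so it varies by $O(\mathcal E^{0.85})$ on $U$.

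Finally, $M\le k(M-k+1)$ gives $d(\gamma_0)\le kd_0\le Cd_0\log\mathcal E$. Since $1/d(\gamma)$ is 1-Lipschitz, $d(\gamma)\le2d(\gamma_0)$ on $U$. This bounds $\partial t/\partial u_3$.

*Part 3.* Since $\mathcal E\le N$, Lemma D.2 shows that $h\le\mathcal E^\eta$ implies $F\le\mathcal E^{0.1}$ when $\eta$ is small. Apply part 1.

*Part 4.* On the stated event $\hat u\in U$. Uniformly on $U$,
$$L(u)-\phi(\gamma)+\phi(\gamma_0)=u^T\nabla L(0)-\tfrac12u^T\mathcal Iu+o_P(\mathcal E)|u|^2+O(\log\mathcal E)|u| .$$
Comparison with $u=0$ gives $\hat u=O_P(\mathcal E^{-1/2})$. The point $u^*=\mathcal I^{-1}\nabla L(0)$ has noise variance $1+O_P(v_M/\sqrt N)$. By (S), it lies in $\Theta$ with probability tending to one. Comparison with $u^*$ gives $\mathcal I^{1/2}(\hat u-u^*)=o_P(1)$. □

**Lemma D.5.** *Let $\nu'$ be a constant with $b_0\le\ell^{\nu'-1}$, and define $\mathcal T$ as in Appendix A. Then $X-\mathbf EX=O_P(1)$, $0\le\mathbf EX\le b_0$, and uniformly on $\mathcal T$,*
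$$L(\theta)+\Lambda=\tfrac14(X-\mathbf EX)^2-\tfrac14(x-X)^2+\frac{yZ(\gamma)}{\sqrt2}-\frac{y^2}4+o_P(1).$$

Proof. We have $\mathbf EX=\langle\iota,\Sigma_0-I\rangle$ and $\operatorname{Var}X=2\|\Sigma_0\|_F^2/N\to2$. This gives the first two claims.

By Lemma D.1, the quantities $\|e_\gamma\|$, $\langle e_\gamma,\iota\rangle$ and $\langle e_\gamma,e_{\gamma_0}\rangle$ are $O(T^{-1/2})$ on $W$. So $A=x\iota+ye_\gamma$ satisfies $\|A\|\le\ell^CT^{-1/2}$ and $\|A\|_F^2=x^2+y^2+O(\ell^CT^{-1/2})$. The log-likelihood ratio of $\theta$ against $\mathcal N(0,I)$ is
$$\tfrac12\langle A,rr^T-I\rangle-\tfrac14\|A\|_F^2-\tfrac12\langle A^2(I+A)^{-1},rr^T-I\rangle+O(\|A\|\|A\|_F^2),$$
where the last term is deterministic.

For symmetric $B$ we have $\|\langle B,rr^T-I\rangle\|_2\le Cb_0\|B\|_F$, which controls the third term. The variable $\langle e_\gamma,rr^T-\xi\xi^T\rangle$ has mean between $0$ and $b_0\langle e_\gamma,e_{\gamma_0}\rangle$. Its standard deviation is
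$$\sqrt2\,\|\Sigma_0^{1/2}e_\gamma\Sigma_0^{1/2}-e_\gamma\|_F\le Cb_0^2\|e_\gamma\| .$$
So the ratio equals
$$\frac{xX}2-\frac{x^2}4+\frac{yZ(\gamma)}{\sqrt2}-\frac{y^2}4+Q(x,y,t),\qquad \|Q\|_2\le\ell^CT^{-1/2}.$$
By (D.6) and Lemma D.1(3), $\|\nabla Q\|_2\le\ell^C$. The volume of $\mathcal T$ is at most $\ell^CT$. Thus (D.3), with $\zeta=T^{-1/2}$ and $p=10$, gives $\sup|Q|=O_P(\ell^CT^{-1/4})$. Now subtract the value at $\bar\theta$, where $(x,y)=(\mathbf EX,0)$. □

The next lemma uses the interpolation method for Gaussian functionals of [22, 16].

**Lemma D.6.** *Take $n\le CT^3$ exponents $\gamma_j$ with $d(\gamma_j)\ge cT$, divided into a fixed number of groups. Let $(Y_j)$ be centred Gaussian, with covariances within $CT^{-1/2}$ of $\langle e_{\gamma_i},e_{\gamma_j}\rangle$. Let $Z^*$ and $Y^*$ be the vectors of group maxima of $Z(\gamma_j)$ and $Y_j$. If $g$ is $C^2$ with first and second derivatives $O(\ell)$, then $\mathbf Eg(Z^*)-\mathbf Eg(Y^*)\to0$.*

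Proof. Replace each maximum by $\ell^{-3}\log\sum_je^{\ell^3z_j}$. This changes $g$ by $O(1/\ell)$, and produces a function $f$ with $\sum_{i,j}|\partial_{ij}f|\le C\ell^4$.

Take $Y$ independent of $\xi$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm ds}\mathbf Ef(\sqrt sZ+\sqrt{1-s}\,Y)=\tfrac12\sum_{i,j}\mathbf E[\partial_{ij}f\cdot Q_{ij}],\qquad Q_{ij}=\xi^Te_{\gamma_i}e_{\gamma_j}\xi-\mathbf EY_iY_j .$$
Lemma D.1(1) gives $\|Q_{ij}\|_2\le CT^{-1/2}$. By (D.1) with $p=24$, $\mathbf E\max|Q_{ij}|\le Cn^{1/12}T^{-1/2}\le CT^{-1/4}$. Since $\ell^4T^{-1/4}\to0$, the result follows. □

**Lemma D.7.** *On a union of $n$ unit intervals where $d\ge cT$,*
$$\max Z\le\frac{\ell+\log n}{\sqrt{2\ell}}+o_P(1).$$
*Moreover $\max_WZ=\sqrt{2\ell}+o_P(1)$.*

Proof. Put $a=\sqrt{2\ell}$. For $0\le s\le2a$, diagonalising $e_\gamma$ gives $\log\mathbf Ee^{sZ}=s^2/2+O(s^3T^{-1/2})$. Hence $\|e^{aZ}\|_{1+1/\ell}\le Ce^\ell$. Also $\|\partial_tZ\|_{1+\ell}\le C\ell$, by (D.1) and Lemma D.1(3). On a unit interval, Hölder's inequality gives
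$$\mathbf E\sup e^{aZ}\le\int\mathbf E\big[e^{aZ}(1+a|\partial_tZ|)\big]dt\le C\ell^{3/2}e^\ell .$$
Summing and applying Markov's inequality proves the first claim. With $n\le CT$ it gives the upper bound on $W$.

For the lower bound, choose $n\asymp T/\ell$ points of $W$ at mutual distance at least $\ell$. By Lemma D.1(2), Lemma D.6 applies with independent standard normal $Y_j$. Their maximum is $\sqrt{2\log n}+o_P(1)=\sqrt{2\ell}+o_P(1)$. □

## Appendix E Covariance and Cramér–Rao Calculations

### E.1 Proof of Lemma 1

Model (a) has $R_\gamma=I$. For (b) we use the usual argument for wavelet norm equivalences [20]. Put
$$(f,g)_\beta=\frac1{2\pi}\int\hat f\,\overline{\hat g}\,|\omega|^{-\beta}d\omega,$$
and write $|f|_\beta$ for the associated norm when $\beta$ is real.

By (1), the $2\pi$-periodisation of $|\hat\psi(\omega)|^2|\omega|^{-\beta}$ is bounded, locally uniformly in $|\beta|<2a$. So every $f$ in the span of scale $m$ satisfies
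$$|f|_\beta\le C2^{-\beta m/2}|f|_0. \tag{E.1}$$
Let $f,g$ belong to scales $m\ge m'$, and let $\beta$ be complex with real part $\beta'\in(-2a,2a)$. For small $\varepsilon>0$,
$$|(f,g)_\beta|\le|f|_{\beta'+\varepsilon}|g|_{\beta'-\varepsilon}\le C2^{-\beta'(m+m')/2}2^{-\varepsilon(m-m')/2}|f|_0|g|_0 .$$
Let $\mathcal G_\beta$ have entries $2^{\beta(m+m')/2}(\psi_{mn},\psi_{m'n'})_\beta$, where $\psi_{mn}$ are the basis functions. By Schur's test on the blocks, $\mathcal G_\beta$ is bounded uniformly in $M$ on closed substrips of $|\operatorname{Re}\beta|<2a$. Cauchy's estimates bound its derivatives.

For a real vector $v$, put $f_\pm=\sum v_{mn}2^{\pm\gamma m/2}\psi_{mn}$. Then
$$|v|^2=(f_+,f_-)_0\le|f_+|_\gamma|f_-|_{-\gamma}\le C(v^T\mathcal G_\gamma v)^{1/2}|v|,$$
so $\mathcal G_\gamma\ge cI$. Thus $R_\gamma=\mathcal G_\gamma/(\psi,\psi)_\gamma$ satisfies (A).

For (c), use self-similarity to give the sampling cells length $2^{-M-1}$. The binary expansion of $N$ splits the record into dyadic intervals of distinct lengths. Their normalised indicators, together with the Haar functions of scales $m\le M$ supported in them, form an orthonormal basis of the step functions.

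There are $\lfloor N2^{m-M-1}\rfloor\in[2^{m-1},2^m)$ Haar functions at scale $m$. Assign an indicator of length $2^{-m}$ to scale $\min(m,M)$, so that each scale receives at most two. The Haar wavelet satisfies (1) with $a=1/2$, and each indicator satisfies (E.1) for $|\beta|<1$. Since $\int f\,dB_H$ has variance proportional to $|f|_\gamma^2$, the preceding argument applies.

A normalised Haar coefficient of $B_H$ with support length $l$ has variance $l^\gamma(2^{1-\gamma}-1)$. In the original time units $l=2^{M+1-m}\Delta$, which gives the value of $\alpha$. □

### E.2 Proof of Corollary 2

With $\sigma_0^2=1$, the information is $\frac12\sum_mn_mv_m^{-2}\nabla v_m\nabla v_m^T$. A diagonal entry of an inverse Gram matrix is the reciprocal squared distance of the corresponding vector from the span of the others.

Let $\gamma_0<1/2$, $a=2^{-1/2}$ and $j=M-m$. Use the coordinates $\sigma^2$, $\log(\alpha2^{-\gamma M})$ and $\gamma\log2$. Divide the three vectors $(\sqrt{n_m}\,\partial v_m/v_m)_m$ by $\sqrt{n_M}$, $\sqrt{n_M}s_M$ and $\sqrt{n_M}s_M$ respectively. By dominated convergence they tend, as square summable sequences in $j\ge0$, to $(a^j)$, $(\beta^j)$ and $(j\beta^j)$.

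In the Hardy space of the unit disc, these sequences represent the functionals $f(a)$, $f(\beta)$ and $\beta f'(\beta)$. The distance of one from the span of the others is its norm on their common kernel. Note that $\chi=(\beta-a)/(1-a\beta)$. Dividing out Blaschke factors, the squared distances for the first and third sequences are
$$\frac{\chi^4}{1-a^2}=2\chi^4\qquad\text{and}\qquad\frac{\beta^2\chi^2}{(1-\beta^2)^3}.$$
Since $n_M\sim N/2$, these give $V_{\sigma^2}$ and $V_\gamma$. The bound for the second coordinate is $O(V_\gamma)$, so $V_{\log\alpha}\sim(M\log2)^2V_\gamma$.

For $\gamma_0=1/2$, we have $q_m\to N_0\alpha_0^2/2$ as $m\to\infty$. The information for $(\log\alpha,\gamma\log2)$ is therefore entrywise asymptotic to
$$\frac{N_0\alpha_0^2}4\begin{pmatrix}M&-M^2/2\\-M^2/2&M^3/3\end{pmatrix}.$$
The information for $\sigma^2$ is asymptotic to $N/2$, and its score has correlations $O(M^{-1/2})$ with the other two. Inverting and restoring $\sigma_0^2$ completes the proof. □

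## References

[1] P. Bickel and H. Chernoff, *Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem*, in Statistics and Probability: A Raghu Raj Bahadur Festschrift, 1993.

[2] A. Brouste and M. Fukasawa, *Local asymptotic normality property for fractional Gaussian noise under high-frequency observations*, Ann. Statist., 46 (2018).

[3] C. Cai and Y. Shang, *Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation*, arXiv:2601.02622.

[4] C. Cai, Y. Shang, W. Xiao and C. Zhang, *Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$*, arXiv:2603.22888.

[5] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001).

[6] S. Castruccio, *Efficient estimation for Gaussian fields under infill asymptotics: a unified theory*, arXiv:2612.19977.

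[7] P. Cheridito, *Mixed fractional Brownian motion*, Bernoulli, 7 (2001).

[8] P. Chigansky and M. Kleptsyna, *Estimation of the Hurst parameter from continuous noisy data*, arXiv:2205.11092.

[9] C. Chong, T. Delerue and F. Mies, *Rate-optimal estimation of mixed semimartingales*, arXiv:2207.10464.

[10] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni, *Random polynomials having few or no real zeros*, J. Amer. Math. Soc., 15 (2002).

[11] A. Gloter and M. Hoffmann, *Estimation of the Hurst parameter from discrete noisy data*, Ann. Statist., 35 (2007).

[12] P. Hall and M. Stewart, *Theoretical analysis of power in a two-component normal mixture model*, J. Statist. Plann. Inference, 134 (2005).

[13] J. Hartigan, *A failure of likelihood asymptotics for normal mixtures*, Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer, vol. II, 1985.

[14] I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

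[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[16] Y. Koike, *Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data*, Ann. Statist., 47 (2019).

[17] M. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

[18] X. Liu and Y. Shao, *Asymptotics for the likelihood ratio test in a two-component normal mixture model*, J. Statist. Plann. Inference, 123 (2004).

[19] *Local asymptotic normality for mixed fractional Brownian motion with $0<H<3/4$*, arXiv:2512.24042.

[20] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[21] B. Ninness, *Analysis of wavelet based maximum likelihood estimation of $1/f$ noise*, Tech. Rep. EE9351, University of Newcastle, Australia.

[22] I. Nourdin, G. Peccati and F. Viens, *Comparison inequalities on Wiener space*, Stochastic Process. Appl., 124 (2014).

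[23] G. Szymanski and T. Takabatake, *Asymptotic efficiency for fractional Brownian motion with general noise*, arXiv:2311.18669.

[24] G. Wornell, *Wavelet-based representations for the $1/f$ family of fractal processes*, Proc. IEEE, 81 (1993).

[25] G. Wornell and A. Oppenheim, *Estimation of fractal signals from noisy measurements using wavelets*, IEEE Trans. Signal Process., 40 (1992).
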